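# A HIGHER-ORDER ALEXANDROV THEOREM FOR MAXIMA OF SMOOTH FAMILIES

Claude

*Autonomous unpublished manuscript*

The maximum of a $C^r$ family of functions indexed by a compact $m$-manifold is shown to have, almost everywhere, Taylor expansions of every order below an explicit rational function of $r>2$, provided that $m=1$ or $r\ge 25m^2$. This bound cannot be raised. For integers $k\ge m+2$, the least integer $r$ which guarantees order $k$ is $k(m+1)-1$.

## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be open, let $Q$ be a compact smooth manifold of dimension $m\ge1$ without boundary, and let $f:\Omega\times Q\to\mathbb R$. (Cubes are also admissible as index sets, being smooth images of tori.) We study
$$F(x):=\max_{\alpha\in Q}f(x,\alpha).$$
Such functions are the objective and the constraint of a semi-infinite minimax problem. Luu and Oettli [6] formulate optimality conditions of order $k$ for that problem through substitutes for the derivatives of the functions $f(\cdot,\alpha)$, and Kawasaki [5] computed second-order directional derivatives of $F$. We ask how many genuine derivatives $F$ has at almost every point. For an arbitrary compact index set $F$ may be any convex function, and only Alexandrov's second-order theorem is available (see [1]).

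Let $r>2$ be real and write $r=l+\vartheta$, with $l$ an integer and $0<\vartheta\le1$. By $C^r$ we mean $C^{l,\vartheta}$. We say that $F$ has an *expansion of order $k$* at $x$ if $F(y)=P(y)+O(|y-x|^k)$ for some polynomial $P$. For $r>m+1$ put
$$b_0:=0,\qquad b_m:=\frac{m(r+b_{m-1})}{r-1-m}=r\binom{r-2}{m}^{-1}\sum_{j=0}^{m-1}\binom{r-2}{j},\qquad k_m(r):=2+\frac{r-2}{1+b_m}.$$
For instance, $k_1(r)=r^2/(2r-2)$. We prove the following for $f\in C^r$.

- If $m=1$ or $r\ge25m^2$, then $F$ has expansions of all orders below $k_m(r)$ almost everywhere (Theorem 4.2).
- For every $r>m+1$, all orders above $k_m(r)$ can fail on a set of positive measure (Theorem 2.2).
- For every $r>2m$, all orders below $r^2/((m+1)r-2m)$ hold almost everywhere (Theorem 4.2).

The exact exponent for $m\ge2$ and $r<25m^2$ is not determined here, nor is the endpoint $k=k_m(r)$.

Yomdin [9, 10, 11] studied the regularity of maxima of smooth families and introduced their approximation by semialgebraic functions. Together with the Davenport–Schinzel bound [4], his method gives the orders below $r/(m+1)$, and no novelty is claimed for that estimate. Related Sard theorems are proved in [2]. Our example uses the idea of Whitney's function [8] at $m$ successive levels. In the positive direction, indices which are active too often are shown to be harmless, and an inf-convolution of Moreau type then removes the index variables one at a time.

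## 2. A Necessary Smoothness Condition

**Lemma 2.1.** *Let $m\ge0$ and $r>\max\{2,m+1\}$. For every small $\rho>0$ there are $\delta\approx\rho^{1+b_m}$, with $1/\delta\in\mathbb N$, and a function $g$ on $\mathbb R\times[-1,2]^m$ such that*
$$\|g\|_{C^r}\le C,\qquad g(x,\alpha)\le-c\rho^{r-2}\operatorname{dist}(x,\delta\mathbb Z)^2,$$
*and for each $x\in\delta\mathbb Z$ we have $g(x,\alpha)=0$ for some $\alpha\in[0,1]^m$. The constants do not depend on $\rho$.*

PROOF: A bounded stretching of $x$ makes $1/\delta$ an integer, so we need not verify that condition. For $m=0$ take $g=-\rho^r\sin^2(\pi x/\rho)$.

For $m\ge1$ choose $s=2^{-j}\approx\rho^{(r-1)/(r-1-m)}$, and put $\kappa:=\rho^{r-2}$, $d:=\rho s^m$ and $\rho':=\rho^{m/(r-1-m)}$. Then
$$\kappa d\approx s^{r-1},\qquad \kappa d^2\approx s^r\rho'^{\,r-2}.\tag{1}$$
Let $\omega:=2^{m/(r-1)}<2$ and $w_k:=\omega^k+\sum_{0\le t<k}w_t$, so that $w_k=O(2^k)$. For $i\in\mathbb Z$, expand the residue of $i$ modulo $2^{mj}$ in base $2^m$, and regard its digits $\xi_0,\dots,\xi_{j-1}$ as vertices of $[0,1]^m$. Put $\alpha_i:=c_1s\sum w_k\xi_k$, with $c_1$ so small that $\alpha_i\in[0,\frac12]^m$, and let $z_i:=(id,\alpha_i)$. We claim that
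$$\kappa d\,|i-i'|\le C|z_i-z_{i'}|^{r-1}.\tag{2}$$
This is clear if $d|i-i'|\ge\rho/2$. Otherwise, for $i\neq i'$, let $k$ be the highest position at which the digits differ. Then $|i-i'|<2^{m(k+1)}$ and $|\alpha_i-\alpha_{i'}|\ge c_1s\omega^k$, so (2) follows from (1).

By (2), the polynomials $P_i:=-\kappa(x-id)^2$ at the points $z_i$ form a Whitney field of class $C^r$, and the $z_i$ are $cs$-separated. Whitney's extension $g_0$ [7, Chapter VI] is at each point a convex combination of the $P_i$. It is bounded in $C^r$ on our strip, and the derivatives of $g_0-P_i$ of order $t$ are $O(s^{r-t})$ within distance $s$ of $z_i$.

Let $g',\delta'$ be given by the lemma for $m-1$ and $\rho'$. With $\beta:=(\alpha-\alpha_i)/(c_2s)$ and $c_2$ small, put
$$G_i(x,\alpha):=-\kappa(x-id-d\beta_1)^2+s^rg'(\beta),$$
where $\beta_1$ plays the role of $x$ in $g'$. Take disjointly supported cut-off functions $\chi_i$ at scale $s$, equal to $1$ where $|x-id|\le c_2s$ and $\beta\in[0,1]^m$, and vanishing unless $\beta\in(-1,2)^m$. By (1), $g:=g_0+\sum\chi_i(G_i-g_0)$ is bounded in $C^r$.

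Let $\delta:=d\delta'\approx\rho^{1+b_m}$. By (1), every $P_i$ and $G_i$ is at most $-c\kappa\operatorname{dist}(x,\delta\mathbb Z)^2$, and hence so is $g$. Finally, $G_i$ vanishes for a suitable $\beta$ at each $x\in\delta\mathbb Z\cap[id,id+d]$. ∎

**Theorem 2.2.** *Let $r>m+1$. There are $f\in C^r(\mathbb R^n\times Q)$ and a set of positive measure at no point of which $F$ has an expansion of order greater than $k_m(r)$.*

PROOF: Choose disjoint coordinate cubes in $Q$, each identified with $[-1,2]^m$, and cut-off functions $0\le\chi_j\le1$ supported in them and equal to $1$ on $[0,1]^m$. Take $g_j,\delta_j$ from Lemma 2.1 for $\rho=\rho_j$, and put
$$f:=\sum_jc_j\chi_j(\alpha)\big(g_j(x_1,\alpha)+4^{-j}\eta\,\rho_j^{r-2}\delta_j^2\big).$$
The constants $c_j>0$ are chosen, independently of the $\rho_j$, so that $f\in C^r$.

We have $F\ge0$, and $F(x)>0$ only if $\operatorname{dist}(x_1,\delta_j\mathbb Z)\le C2^{-j}\sqrt\eta\,\delta_j$ for some $j$. So $\{F=0\}$ has positive measure when $\eta$ is small. If $\rho_j\to0$ fast enough, then $F\ge\delta_j^{k_m(r)+1/j}$ wherever $x_1\in\delta_j\mathbb Z$. At a density point $x$ of $\{F=0\}$, an expansion of order $k$ would give $F(y)=O(|y-x|^k)$. Hence $k\le k_m(r)$. ∎

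## 3. Covers by Semialgebraic Minorants

Fix $\varepsilon,\delta\in(0,1]$ and a large integer $K$. We use the following conventions.

- *Tame* means semialgebraic of bounded complexity.
- The *children* of a cube in $\mathbb R^d$ are its $K^d$ congruent subcubes. *Few* children means at most $CK^{d-1}$ of them.
- This constant $C$, and the bound in "boundedly many", are independent of $K$. The constants in $\lesssim$, $\approx$ and $O(\cdot)$ may depend on $K$.
- $A\preceq B$ means $A\lesssim(\varepsilon\delta)^{-\eta}B$, where $\eta>0$ is arbitrary and $K$ is large in terms of $\eta$.

Thus $\preceq$ absorbs powers of $\log(2/\varepsilon\delta)$. It also absorbs a factor independent of $K$ incurred in each of $O(\log_K(2/\varepsilon\delta))$ steps.

We need five known facts; for the first three see [11].

**(F1)** If $h$ is tame on the unit cube and $|h|\le1$, then outside a tame set of measure at most $C_qt$ it is $C^q$, with $|D^jh|\le t^{-j}$ for $j\le q$. (A tame function has boundedly many intervals of monotonicity on each line, so $\int|\partial_ih|\le C\sup|h|$; now iterate.) A tame set of measure $v$ in the unit cube meets at most $C(v+t)t^{-n}$ cubes of a grid of mesh $t$.

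**(F2)** If a polynomial map $U$ of degree at most $l$ has sup norm $1$ on a cube, then $\{|U|\le c(K)\}$ meets few children. (This follows by compactness from the same property of the zero set.)

**(F3)** If $q$ is a polynomial map of degree at most $l$ on a cube of side $\tau$, then $q(\{|Dq|\le B\})$ is covered by boundedly many balls of radius $B\tau$.

**(F4)** (Yomdin–Gromov lemma in cellular form [3].) A tame subset of $[0,1]^d$ is the union of the images of boundedly many tame maps of $C^2$ norm at most $1$. Each is defined on a product of $d$ factors $(0,1)$ or $\{0\}$. Its $j$-th coordinate depends only on the first $j$ variables and is strictly increasing in the $j$-th.

**(F5)** [4] Among $N$ tame functions on a line, with ties broken by index, the largest changes $O(N^{1+\eta})$ times.

**Definition 3.1.** A *cover* of a function $F$ on a set $E$ consists of finitely many tame functions $h_j\le F$ on tame sets $S_j$, and finitely many *exceptional* cubes of side $\delta$. We require that each $x\in E$ lies in an exceptional cube or satisfies $F(x)\le h_j(x)+O(\varepsilon)$ for some $j$. The *weight* of the cover is $\sum_j(\delta+\operatorname{diam}S_j)^{n-1}$, plus $\delta^{n-1}$ for each exceptional cube.

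A cube of side $L$ in $\mathbb R^n$ is also given the weight $L^{n-1}$, so passing to few children multiplies weight by a bounded factor. In every subdivision below, a cube whose side falls under $K\delta$ is made exceptional and is not treated further. Over a cube of side $L$ we write $\|g\|:=\max_{j\le2}L^j\sup|D^jg|$.

**Lemma 3.2.** *Let $R$ be a cube of side $L\ge\delta$, and let $\varphi$ be convex on $3R$ with $|\varphi|\le a$. Then $\varphi$ has a cover on $R$ by affine functions, of weight $\lesssim L^{n-1}(1+(a/\varepsilon)^{1/2})$.*

PROOF: Rescale to $L=1$. Subdivide dyadically until $\varphi$ is within $\varepsilon$ of a supporting affine function at the centre, or the side reaches $\delta$.

If $\psi$ is convex and $\psi\ge\psi(0)=0$, its radial derivative is at least $\psi(x)/|x|$. Hence $\sup_{|x|\le t}\psi\lesssim t^{2-n}\Delta\psi(\{|x|\le2t\})$. So a small cube of side $t$ which is subdivided has $\Delta\varphi$-mass $\gtrsim\varepsilon t^{n-2}$ within distance $O(t)$. The total mass is $O(a)$, so there are $O(\min\{t^{-n},t^{2-n}a/\varepsilon\})$ such cubes. Multiply by $t^{n-1}$ and sum over dyadic $t$. ∎

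**Definition 3.3.** A set $E\subseteq R$ is a *bundle of amplitude $a\ge\varepsilon$* if there is a tame function $h$ with the following properties.

(i) $h\le F+a$ on its domain, and $h\ge F-a$ on $E$.

(ii) For all but few children $R'$ and each $x\in E\cap R'$, there is a function $g\le F$ on $3R'\subseteq\operatorname{dom}h$ with $g(x)\ge F(x)-O(\varepsilon)$ and $\|g-h\|\lesssim a$ there.

**Lemma 3.4.** *Let any number of bundles of amplitude $a$ be given over a cube $R$ of side $L$. After the points in few children are deleted from each bundle, $F$ has on their union a cover of weight $\lesssim L^{n-1}(a/\varepsilon)^{1/2}$.*

PROOF: The *pattern* of a bundle is the set of children it meets. For each of the at most $2^{K^n}$ patterns choose one bundle $(E^*,h^*)$ with that pattern.

Let $(E,h)$ have the same pattern. Discard the children which violate (ii) for either bundle, and those whose triple meets the frontier of $\{h-h^*>2a\}$ or of $\{h-h^*<-2a\}$. These are few. Any other child $R'$ of the pattern contains a point of $E$, where $h-h^*\ge-2a$, and a point of $E^*$, where $h-h^*\le2a$. Hence $|h-h^*|\le2a$ on $3R'$. By (F1), after discarding few more children we have $\|h-h^*\|\lesssim a$ on $3R'$.

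For a given pattern and child, let $G$ be the supremum of all the resulting minorants $g$. Then $G-h^*$ becomes convex and $O(a)$ on $3R'$ after a quadratic of size $O(a)$ is added. Apply Lemma 3.2. ∎

**Lemma 3.5.** *Let $S\subseteq R\times\mathbb R\times[0,1]^d$ be tame, let $\|e\|_{C^2([0,1]^d)}\le a$ with $a\ge\varepsilon$, and suppose that $t+e(u)\le F(x)$ for all $(x,t,u)\in S$. Then the set of $x$ for which $t+e(u)\ge F(x)-O(\varepsilon)$ at some $(x,t,u)\in S$ is a bundle of amplitude $O(a)$.*

PROOF: Let $h(x):=\sup\{t\mid(x,t,u)\in S\}$. Then (i) holds, and the relevant triples satisfy $0\le h(x)-t\le Ca$. Rescale $R$, and apply (F4) to the set of points $(x,(h(x)-t)/Ca,u)$ with $(x,t,u)\in S$ and $h(x)-t\le Ca$.

Each map has the form $(\chi_1(v),\chi_2(v,w))$, with $x=\chi_1(v)$ and $\chi_1$ injective. By (F1), for all but few children the triple either misses the image of $\chi_1$, or lies in it with $\|\chi_1^{-1}\|\lesssim1$. For fixed $w$, the value $t+e(u)$ along the section $x\mapsto\chi_2(\chi_1^{-1}(x),w)$ is then a minorant as in (ii). ∎

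We now specify the functions to be covered. Below, $\nabla$ denotes differentiation in $x$ and $\partial$ differentiation in $\alpha$.

**Basic Assumption 3.6.** *The functions $f_1,\dots,f_N$ are of class $C^r$ on $[-1,2]^{n+m}$. Their derivatives of order at least two, and their top Hölder seminorms, are bounded by $1$. Moreover $f_i(x,\alpha)\le F(x)$ everywhere.*

A *contact point* is a triple $z=(i,x_z,\alpha_z)$ with $(x_z,\alpha_z)\in[0,1]^{n+m}$ and $f_i(x_z,\alpha_z)=F(x_z)$. We write $f$ for $f_i$ and put $g_z:=f(\cdot,\alpha_z)$. Note that $\partial f(z)=0$ and $\partial^2f(z)\le0$.

An *$(L,\tau)$-cell* consists of an index $i$, a $K$-adic $x$-cube of side $L$, and a $K$-adic $\alpha$-cube of side $\tau$. Its weight is $L^{n-1}$.

A set of contact points over $R$ is *coherent with amplitude $a$* if one polynomial $h$ of degree at most $l$ satisfies $\|g_z-h\|\le a$ on $3R$ for all its members. Its projection is then a bundle of amplitude $\max\{a,\varepsilon\}$.

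For a coherent set put $A:=10a/L^2$ and
$$\widehat F(X):=\inf_{y\in3R}\Big\{F(y)-h(y)+\tfrac A2|X-y|^2\Big\},\qquad X_z:=x_z+\frac{\nabla(g_z-h)(x_z)}{A}\in2R.$$
Define $\hat f(\cdot,\alpha)\le\widehat F$ in the same way from $f(\cdot,\alpha)$.

**Lemma 3.7.** *We have $\hat f(X_z,\alpha_z)=\widehat F(X_z)$ and $|x_z-x_{z'}|\le2|X_z-X_{z'}|$. A cover of $\widehat F$ on the points $X_z$ yields a cover of $F$ on the points $x_z$, of comparable weight.*

PROOF: The function $\varphi_z:=g_z-h+\frac A2|\cdot|^2$ has Hessian at least $A/2$, and its gradient at $x_z$ is $AX_z$. So the infimum defining $\hat f(X_z,\alpha_z)$ is attained at $x_z$, which gives the first claim. Adding the inequality $\varphi_z(x_{z'})\le\varphi_{z'}(x_{z'})$ to its counterpart gives
$$\langle X_z-X_{z'},x_z-x_{z'}\rangle\ge\tfrac12|x_z-x_{z'}|^2.$$
Finally, replace a member $(S,\hat h)$ of the cover by $h(x)+\sup_{X\in S}\{\hat h(X)-\frac A2|X-x|^2\}$. This is a minorant of $F$ on $R$. Restrict it to a cube of diameter $O(\operatorname{diam}S)$ which contains every $x_z$ with $X_z\in S$. Exceptional cubes are treated likewise. ∎

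**Lemma 3.8.** *Let $r>4$, and let $R\times\Lambda$ be an $(L_0,\tau)$-cell with $L_0\le\tau$. Suppose that $|\partial\nabla^2f|+\tau|\partial\nabla^3f|\lesssim T$ on $3R\times\Lambda$. Let $B\ge\tau^{r-2}$ and $J:=B\tau\gtrsim\varepsilon$. Let $Z$ be a set of contact points in the cell with $|\partial\nabla f(z)|\le B$.*

(a) *If $L_0\le B/T$, then $Z$ splits into boundedly many coherent sets of amplitude $O(JL_0)$.*

(b) *In general $Z$ splits into boundedly many parts, each lying over $K$-adic cubes of total weight $\preceq L_0^{n-1}$. Each of these cubes is exceptional, or has side at most $B/T$, or is* regular*. Regular means that over every $K$-adic subcube, of side $L$ say, the points of the part either lie in few children or are coherent with amplitude $O(JL+TL^3)$.*

PROOF: Fix $\alpha_0\in\Lambda$ and put $\psi:=f(x,\alpha)-f(x,\alpha_0)$. Let $p$ be the Taylor polynomial of $\psi$ of degree $l$ at the centre of the cell. Then
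$$|\nabla(\psi-p)|\lesssim J,\quad|\nabla^2(\psi-p)|+|\partial\nabla(\psi-p)|\lesssim B,\quad|\nabla^2\psi|\lesssim T\tau,\quad|\nabla^3\psi|\lesssim T.$$
On a cube of side $L$, the function $f(\cdot,\alpha_0)$ is a polynomial up to $O(L^r)=O(JL)$, and $g_z-g_{z'}$ vanishes between $x_z$ and $x_{z'}$. So to prove coherence it suffices to compare gradients and Hessians of the functions $\psi(\cdot,\alpha_z)$.

(a) For a fixed $x_0\in R$ we have $|\partial\nabla p(x_0,\alpha_z)|\lesssim B+TL_0\lesssim B$. Apply (F3) to $\nabla p(x_0,\cdot)$, and note that $T\tau\le J/L_0$.

(b) The set $Z$ lies in a tame set $S=\{|\partial\nabla p|\le CB\}$. By (F3) and semialgebraic choice, $S$ is a union of boundedly many tame sets $S'$ of the following kind. There is a tame section $x\mapsto v(x)$ of $S$, and $S'$ consists of the points of $S$ at which $|\nabla p-q(x)|\le C'J$, where $q(x):=\nabla p(x,v(x))$. These sets define the parts.

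Let $v'(x)$ maximise $|\nabla^2p(x,\cdot)-\nabla^2p(x,v(x))|$ over the fibre of $S'$, and put $q':=\nabla p(x,v'(x))$. We have $Dq=\nabla^2p(x,v)+O(B|Dv|)$, and similarly for $q'$. Therefore on $S'$
$$|\nabla^2p-Dq|\lesssim|D(q-q')|+B|Dv|+B|Dv'|.$$
By (F1), the right side is $O(J/L)$ outside a tame set of relative measure $O(L/L_0)$.

Also by (F1), each entry $U$ of $D^2q$ is $O(L^{-2})$ outside such a set. Integrating $|\nabla\log(U^2+J^2)|$ along lines shows that $|\nabla U|\le c(|U|+J)/L$ outside a tame set of relative measure $O\big((L/L_0)\log(2/\varepsilon\delta)\big)$. Here $c$ is a small constant depending on $K$.

Call a cube of side $L$ good if it lies in the domain of $v$ and avoids these sets. Subcubes of good cubes are good. Subdivide until each cube meeting the part is good, is exceptional, or has side at most $B/T$. By (F1) the total weight is $\preceq L_0^{n-1}$.

It remains to show that good cubes are regular. On a good cube put $a:=JL+TL^3$, $\Gamma:=L^3\sup|D^2q|$ and $\zeta:=a+c\Gamma$. The tensor $D^2q$ is constant up to $O(\zeta/L^3)$, and $Dq$ is symmetric up to $O(J/L)$. So there is a cubic polynomial $H$ with
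$$L|\nabla H-q|+L^2|\nabla^2H-Dq|\lesssim\zeta.$$
Let $H_3$ be its cubic part. For points $z$ of our part, Taylor's formula gives
$$\psi(y,\alpha_z)=u_z+H(y)-H_3(y-x_z)+O(\zeta)$$
with constants $u_z$. Since $H_3$ is odd, the two contact inequalities for $z$ and $z'$ yield
$$u_z-u_{z'}=H_3(x_{z'}-x_z)+O(\zeta).$$

Suppose that the points do not lie in few children, and fix two of them, $z_0$ and $z_1$. The polynomial $H_3(y-x_{z_0})-H_3(y-x_{z_1})-u_{z_0}+u_{z_1}$ is $O(\zeta)$ at every $y=x_z$. By (F2) it is $O(\zeta)$ on the cube. Its quadratic part shows that the polarised form $L^2H_3(x_{z_1}-x_{z_0},\cdot,\cdot)$ is $O(\zeta)$. This expression is affine in $x_{z_1}$, so a second use of (F2) gives $L^3|H_3|\lesssim\zeta$. Thus $\Gamma\lesssim a+c\Gamma$, with a constant independent of $c$. For small $c$ we obtain $\Gamma\lesssim a$, which is coherence. ∎

## 4. A Sufficient Smoothness Condition

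Put $\phi_m:=\frac12(1-m/b_m)$. For $r>2m$ define $\nu_m$ by $b_m=(mr-\nu_m)/(r-2m)$. The recursion for $b_m$ becomes
$$\nu_0=0,\qquad\nu_m=\frac{2m(m-1)r+m(r-2m)\nu_{m-1}}{(r-1-m)(r-2m+2)}.$$
Induction gives
$$0\le\nu_m\le3m^2/r\ \text{ if }r\ge25m^2,\qquad\nu_m<2\ \text{ if }r\ge m^2+3m-1.\tag{3}$$

**Proposition 4.1.** *Let the basic assumption 3.6 hold and let $\varepsilon\le\rho^r\le1$. On the set of all $x_z$, the function $F$ has*

(a) *a cover of weight $\preceq\rho^{r/2-1}\varepsilon^{-1/2}+N\rho^{-1}\varepsilon^{-m/r}$;*

(b) *if $m=1$ or $r\ge25m^2$, a cover of weight $\preceq\rho^{r/2-1}\varepsilon^{-1/2}+N\Theta$, where $\Theta:=\rho^{-m-1}(\rho^r/\varepsilon)^{\phi_m}$.*

PROOF: Put $\kappa:=\rho^{r-2}$, $\lambda:=\varepsilon^{1/r}$ and $t(\tau):=(\tau^r/\kappa)^{1/2}$. The first term in both bounds is $(\kappa/\varepsilon)^{1/2}$. Scales are tacitly rounded down to powers of $K$. We may treat logarithmically many classes of contact points separately. So we assume that all points have
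$$\max\Big\{\rho,\ \max_{1\le j\le l-1}|D^j\partial f(z)|^{1/(r-1-j)}\Big\}\approx\rho_1$$
for a single $\rho_1\in[\rho,1]$. Put $u:=\rho_1/\rho$.

*Step 1: counting cells.* We count only cells which contain points not yet covered. Begin with $(\tau,\tau)$-cells. A subdivision multiplies their total weight by at most $K^{m+1}$. If $\rho\le\tau\ll\rho_1$, the Taylor polynomial of $\partial f$ on a cell has norm much larger than $\tau^{r-1}$, but is $O(\tau^{r-1})$ at the contact points. By (F2), the factor is then only $CK^m$. So the $(\rho,\rho)$-cells have total weight $\preceq N\rho_1^{-1}\rho^{-m}$.

Now consider $(L,\tau)$-cells with $\lambda\le\tau\le\rho$ and $t(\tau)\lesssim L\le\tau$. On each of them $f$ is a polynomial plus a remainder of scaled $C^2$ norm $O(\tau^r)$. By Lemma 3.5, its contact points form a bundle of amplitude $O(\tau^r)$. Apply Lemma 3.4 over every $x$-cube, to all cells at once. The cost is $O(L^{-1}(\tau^r/\varepsilon)^{1/2})=O((\kappa/\varepsilon)^{1/2})$, and each cell passes to few children in $x$.

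Alternating these steps with subdivisions in $\alpha$, we find that the remaining $(t(\tau),\tau)$-cells have total weight
$$W(\tau)\preceq N\rho_1^{-1}\tau^{-m}.\tag{4}$$
For $\tau=\lambda$, each cell is covered by one tame function, namely the maximum in $\alpha$ of the Taylor polynomial, lowered by $O(\varepsilon)$. This proves (a). It also proves (b) for $m=1$, because $\phi_1=1/r$.

We prove (b) for $m\ge2$ by induction. Define $\theta\le1$ by $\varepsilon=\rho^r\theta^{2r+2b_{m-1}}$, and put
$$s:=\rho\theta,\qquad\sigma:=\rho\theta^2\ge\lambda,\qquad\gamma:=\theta^{-1/(8r)}.$$
The recursion for $b_m$ gives $\Theta=\rho^{-m-1}\theta^{-(m+1+b_{m-1})}$. Hence
$$\Theta=\frac{s^{r-1-m}}{\rho\sqrt{\kappa\varepsilon}}=\frac{s^{1-m}\sigma^{r/2-1}}{\rho\sqrt\varepsilon}=\frac{(\sigma^r/\varepsilon)^{\phi_{m-1}}}{\rho\,\sigma^m}.\tag{5}$$
By (3), $b_{m-1}\le2m$ and
$$\rho^{-1}\sigma^{-1}\lambda^{1-m}=\Theta\,\theta^{-\nu_{m-1}/r}\le\gamma\Theta,\qquad\rho^{-1}\lambda^{-m}\le\Theta\,\theta^{-5m/r}.\tag{6}$$
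In view of (4) with $\tau=\lambda$, we may therefore assume that $\theta$ is smaller than any prescribed constant, and that $u^r\le\theta^{-5m}$.

We refine the class so that, for a single $B\ge s^{r-2}$, all points satisfy $|\partial\nabla f(z)|\le B$, and also $|\partial\nabla f(z)|>B/2$ unless $B=s^{r-2}$. Put
$$\tau_1:=\min\{B^{1/(r-2)},\rho\theta^{1/2}\}\ge s,\quad J:=B\tau_1,\quad T:=\rho_1^{r-3},\quad L_0:=t(\tau_1).$$
Since $L_0\le\rho\theta^{r/4}$, we have $L_0\le\lambda$ and $TL_0\le\kappa$. Within distance $O(\rho_1)$ of our points, $|D^j\partial f|\lesssim\rho_1^{r-1-j}$ for $j\le l-1$. So Lemma 3.8 applies to the $(L_0,\tau_1)$-cells.

*Step 2: coherent sets.* Apply Lemma 3.8(b) to these cells, and then subdivide in $x$ as follows.

- Points which lie in few children of a regular cube are passed to those children.
- Otherwise the points are coherent with amplitude $O(JL+\kappa L^2)$. On cubes of side $L\le B/T$ we obtain this from Lemma 3.8(a).
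- If $L>J/\kappa$, the amplitude is $O(\kappa L^2)$, and $\kappa L^2\gtrsim\varepsilon$. We apply Lemma 3.4 as in Step 1, at cost $O((\kappa/\varepsilon)^{1/2})$ for each side length.
- If $L\le J/\kappa$, we stop.

We are left with *terminal* coherent sets of amplitude $\approx JL$, over cubes of side $L\le\min\{L_0,J/\kappa\}$. Each belongs to one $\alpha$-cube of side $\tau_1$. At every stage the total weight is $\preceq N\rho_1^{-1}\tau_1^{-m}$.

If $B=s^{r-2}$, apply Lemma 3.2 to the supremum of the $g_z$ in each terminal set, as in Lemma 3.4. The weight is $\preceq N\rho^{-1}s^{-m}J(\kappa\varepsilon)^{-1/2}$, which is $O(N\Theta)$ by (5). From now on $|\partial\nabla f(z)|\approx B$.

*Step 3: losing one dimension.* Transform each terminal set as in Lemma 3.7, so that $A\approx J/L\gtrsim\kappa$. Let $\sigma'$ be $\sigma$ or $\gamma\sigma$. We now count cells in the variables $(X,\alpha)$.

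Let $\lambda\le\tau\le\sigma'$. On the product of $3R$ and an $\alpha$-cube of side $\tau$, write $f=p+e$ with $p$ the Taylor polynomial. The $\alpha$ for which $\nabla^2(p(\cdot,\alpha)-h)\ge-A/2$ on $3R$ form a tame set containing our $\alpha_z$. For such $\alpha$, let $y(X,\alpha)$ be the minimiser in the definition of $\hat p$. Strong convexity gives
$$0\le\hat p(X,\alpha)+e(y(X,\alpha),\alpha)-\hat f(X,\alpha)\lesssim\tau^{2r-2}/\kappa\le\varepsilon.$$
By Lemma 3.5, the points $X_z$ of a cell form a bundle of amplitude $O(\tau^r)$ for $\widehat F$. We may therefore use Lemma 3.4 to reduce the $X$-side of the cells to $L':=cL\tau/\tau_1$. For each terminal set and each step, the cost is
$$O\big(L^{n-1}(L/L')(\tau^r/\varepsilon)^{1/2}\big)=O\big(L^{n-1}\tau_1\sigma'^{\,r/2-1}\varepsilon^{-1/2}\big).$$

Fix a point $z_0$ of an $(L',\tau)$-cell. For any other point $z$ of the cell, Lemma 3.7 and the definition of $X_z$ give
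$$|\nabla f(x_{z_0},\alpha_z)-\nabla f(x_{z_0},\alpha_{z_0})|\lesssim AL'\approx cB\tau.$$
The Taylor polynomial of this difference in $\alpha$ has norm $\gtrsim B\tau$ on the cube, and the remainder is $O(\tau^{r-1})\ll B\tau$. If $c$ is small, (F2) shows that the $\alpha_z$ lie in few children.

We thus subdivide in $\alpha$ down to $\sigma'$ at a factor $K^m$ per step, and from $\sigma'$ to $\lambda$ at a factor $CK^{m-1}$ per step. At $\tau=\lambda$ each cell is again covered by one tame function. The total weight is
$$\preceq N\rho^{-1}\tau_1^{1-m}\sigma'^{\,r/2-1}\varepsilon^{-1/2}+N\rho_1^{-1}\sigma'^{-1}\lambda^{1-m}.\tag{7}$$
By (5) and (6), this is $O(N\Theta)$ in two cases: if $u\ge\gamma$ (take $\sigma'=\sigma$), and if $B^{1/(r-2)}\ge\rho\theta^{1/2}$ (take $\sigma'=\gamma\sigma$).

*Step 4: degenerate points.* We are left with $u<\gamma$ and $B\approx\tau_1^{r-2}$. Define $\sigma_B$ and $\tau_*$ by
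$$\sigma_B^{r-2}=B^2/\kappa,\qquad\tau_*^{r-2}=B^2/(T\tau_1).$$
Here $\kappa/(T\tau_1)\ge\theta^{-3/8}$. Consequently $\sigma\le\sigma_B\le\gamma^{-2}\tau_*$ and $\gamma\tau_*\ll\tau_1$, and the terminal cubes have side $\approx J/\kappa\ll B/T$. Consider the conditions
$$|\partial^jf(z)|\le\tau_*^{r-j}\quad(2\le j\le l),\qquad|\partial^j\nabla f(z)|\le B\tau_*^{1-j}\quad(2\le j\le l-1).\tag{8}$$
For the points which violate (8), continue Step 1 down to $\tau=\sigma_B$. Let $z_0,z$ lie in one $(t(\tau),\tau)$-cell.

Suppose the first condition fails, and let $\sigma_B\le\tau\le\gamma\sigma_B$. Then
$$|\partial f(x_{z_0},\alpha_z)|\lesssim Bt(\tau)+Tt(\tau)^2\lesssim\tau^{r-1},$$
whereas the Taylor polynomial of $\partial f(x_{z_0},\cdot)$ has norm much larger than $\tau^{r-1}$.

Suppose the second condition fails, and let $C\tau_*\le\tau\le C\gamma\tau_*$ with $C$ large. Then $Tt(\tau)\lesssim B(\sigma_B/\tau_1)\gamma^{r/2}\ll B$. So $|\partial\nabla f(x_{z_0},\alpha_z)|\lesssim B$, whereas the Taylor polynomial of $\partial\nabla f(x_{z_0},\cdot)$ has norm $\gtrsim B\tau/\tau_*$.

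In either case (F2) improves (4) to $W(\sigma_B)\preceq N\gamma^{-1}\rho^{-1}\sigma_B^{-m}$. These cells have $x$-side $t(\sigma_B)=B\sigma_B/\kappa$, and each meets $\preceq1$ terminal sets. By Lemma 3.8(a), the gradients $\nabla g_z$ in such a cell lie in boundedly many balls of radius $O(B\sigma_B)$. Since $A\approx\kappa$, the points $X_z$ of the cell in one terminal set lie in $O(1)$ cubes of side $t(\sigma_B)$. Starting Step 3 from these cells, with $\sigma'=\sigma$, gains a factor $\gamma^{-1}$ in the second term of (7). The result is again $O(N\Theta)$.

*Step 5: eliminating an index variable.* Assume (8). Interrupt Step 2 at the side $L_1:=cB/T\gg J/\kappa$, with $c$ small. Lemma 3.8(a) gives coherent sets of amplitude $\approx JL_1$ and total weight $\preceq N\rho^{-1}\tau_1^{-m}$. Transform one of them, so that $A\approx T\tau_1$, and put
$$\ell:=\tau_*^{r-1}/B\approx L_1\tau_*/\tau_1.$$
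Then $A\ell^2\approx\tau_*^r$.

Take an $\alpha$-cube of side $\tau_*$ containing some $\alpha_{z_0}$. By (8), $\partial f(x_z,\alpha_{z_0})=O(\tau_*^{r-1})$ for its contact points. On the $x$-cube, some component of $\partial f(\cdot,\alpha_{z_0})$ has a gradient of size $\approx B$ which varies by only $O(cB)$. So the $x_z$ lie in $O((L_1/\ell)^{n-1})$ cubes of side $\ell$. By the second part of (8), so do the $X_z$.

Around a contact point, measure $x$ and $X$ in units of $\ell$, $\alpha$ in units of $\tau_*$, and function values in units of $\tau_*^r$. Then the derivatives of $f-h$ of order at least two, and its top Hölder seminorm, are $O(1)$:

- for pure $x$-derivatives this follows from coherence and interpolation;
- for derivatives of order at most one in $x$ it follows from (8) and $|\partial\nabla f(z)|\le B$;
- for the others it follows from $T\tau_*\le A$.

Moreover $|\partial\nabla f(z)|\approx1$ and $A\approx1$ in these units. The minimiser defining $\hat f$ is of class $C^{r-1}$, and the gradient of $\hat f$ is that of $f-h$ at the minimiser. So $\hat f$ obeys the same bounds. At the contact point,
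$$\partial^2\hat f=\partial^2f-(\partial\nabla f)^{\mathsf T}\big(A+\nabla^2(f-h)\big)^{-1}\partial\nabla f.$$
Since $\partial^2f\le0$, some diagonal entry of $\partial^2\hat f$ is at most $-c'<0$.

On a box of small constant size we maximise $\hat f$ over the corresponding variable. By the implicit function theorem, the result is a $C^r$ function with $m-1$ index variables and the same bounds. It lies below $\widehat F$ and touches it at our contact points. In all we obtain $O((\tau_1/\tau_*)^m(L_1/\ell)^{n-1})$ such functions, distributed over $O((L_1/\ell)^n)$ $X$-cubes of side $\approx\ell$.

On each of these cubes apply (b) for $m-1$, with $\rho$ replaced by $\sigma/\tau_*$, and with $\varepsilon$ and $\delta$ rescaled. For each coherent set we obtain the weight
$$\preceq L_1^{n-1}\Big(\tau_1\sigma^{r/2-1}\varepsilon^{-1/2}+(\tau_1/\sigma)^m(\sigma^r/\varepsilon)^{\phi_{m-1}}\Big).$$
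Summing over the coherent sets, and using $\tau_1\ge s$ and (5), gives $\preceq N\Theta$. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $f\in C^r(\Omega\times Q)$, where $r>2$.*

(a) *If $r>2m$, then at almost every point $F$ has expansions of all orders below $r^2/((m+1)r-2m)$.*

(b) *If $m=1$ or $r\ge25m^2$, then at almost every point $F$ has expansions of all orders below $k_m(r)$.*

PROOF: After localising and using finitely many charts of $Q$, the basic assumption 3.6 holds and every $x\in[0,1]^n$ is some $x_z$. Let $k_*$ be the bound claimed in (a) or (b). Choose $\rho$ to balance the two terms of Proposition 4.1; in case (b) this means $\varepsilon=\rho^{r+2b_m}$. We obtain a cover of weight $M\preceq\varepsilon^{-1/k_*}$. Fix $k<k_*$ and take $\delta=2^{-j}$ and $\varepsilon=\delta^k$. Then $\delta M$ is at most a positive power of $\delta$.

Truncate the functions of the cover from below by the constant $\min F-1$, and extend them by that constant. Group them by the dyadic size $d$ of $\delta+\operatorname{diam}S_i$. Let $R$ be a cube of the grid of mesh $d$ which is met by $N_R$ domains of that size. Then $\sum N_Rd^{n-1}\lesssim M$.

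We count the $\delta$-cubes in $R$ on which the largest of these $N_R$ functions, with ties broken by index, is not always the same.

- By (F5), it changes on the edges of $O(N_R^{1+\eta}(d/\delta)^{n-1})$ cubes.
- Otherwise a tame set on which one function beats another meets the cube but none of its edges. A face of least dimension which meets this set then contains a whole component of its trace on the plane of that face. This happens for $O(N_R^2(d/\delta)^{n-2})$ cubes.

There are only $(d/\delta)^n$ cubes in $R$, so the count is $\preceq N_R(d/\delta)^{n-1}$. Hence, apart from $\delta$-cubes of total measure $\preceq\delta M$, on each $\delta$-cube $F$ is within $O(\varepsilon)$ of the maximum of $O(\log(1/\delta))$ bounded tame functions.

Fix a small $\eta'>0$, put $t:=\delta^{\eta'}$, and take $q\ge k/\eta'$. Apply (F1) on such a cube. For $x$ outside a set of relative measure $O(t\log^2(1/\delta))$, a single one of these functions is the largest on the ball $B(x,t^2\delta)$, and its $q$-th derivatives there are at most $(t\delta)^{-q}$. So on that ball $F$ is within $O(\delta^k)$ of a polynomial of degree less than $q$.

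The exceptional measures are summable over $j$. By the Borel–Cantelli lemma, for almost every $x$ this approximation holds for all large $j$. Thus on a geometric sequence of balls of radius $\varrho$ about $x$, the function $F$ is within $O(\varrho^{k'})$ of polynomials of bounded degree, where $k':=k/(1+2\eta')$. We may take $k'$ to be non-integral. Comparing consecutive polynomials shows that their coefficients of degree $i<k'$ converge at the rate $\varrho^{k'-i}$, and that those of degree $i>k'$ are $O(\varrho^{k'-i})$. This is an expansion of order $k'$. Now let $k'\uparrow k_*$ along a sequence. ∎

**Corollary 4.3.** *Let $k\ge3$ be an integer. If $f$ is $k(m+1)-1$ times continuously differentiable, then at almost every $x$ there is a polynomial $P$ with*
$$F(y)=P(y)+o(|y-x|^k).$$
*If $k\ge m+2$, then $k(m+1)-2$ continuous derivatives do not suffice.*

PROOF: For $r=k(m+1)-1$ we have $2m<r<2km$. The second inequality is equivalent to $k<r^2/((m+1)r-2m)$, so Theorem 4.2(a) applies.

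For $r=k(m+1)-2$ and $k\ge m+2$, (3) gives $\nu_m<2$. This is equivalent to $k_m(r)<(r+2)/(m+1)=k$. By continuity $k_m(r')<k$ for some $r'>r$. Apply Theorem 2.2 with $r'$. ∎

**Example 4.4.** At a point with an expansion as in Corollary 4.3, the recursively defined upper Dini derivatives of [6, Example 2.5], formed for $F$ itself, are finite up to order $k$. They are true limits and are homogeneous polynomials in the direction. When the index set is an interval, five continuous derivatives of $f$ guarantee a third-order expansion of $F$ almost everywhere, and four do not.

## References

[1] D. Azagra and P. Hajłasz, 'Lusin-type properties of convex functions and convex bodies', *J. Geom. Anal.* **31** (2021), 11685–11701.

[2] L. Barbet, M. Dambrine, A. Daniilidis and L. Rifford, 'Sard theorems for Lipschitz functions and applications in optimization', *Israel J. Math.* **212** (2016), 757–790.

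[3] G. Binyamini and D. Novikov, 'The Yomdin–Gromov algebraic lemma revisited', *Arnold Math. J.* **7** (2021), 419–430.

[4] H. Davenport and A. Schinzel, 'A combinatorial problem connected with differential equations', *Amer. J. Math.* **87** (1965), 684–694.

[5] H. Kawasaki, 'The upper and lower second order directional derivatives of a sup-type function', *Math. Programming* **41** (1988), 327–339.

[6] D.V. Luu and W. Oettli, 'Higher-order optimality conditions for a minimax', *Bull. Austral. Math. Soc.* **54** (1996), 509–516.

[7] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions* (Princeton University Press, Princeton, 1970).

[8] H. Whitney, 'A function not constant on a connected set of critical points', *Duke Math. J.* **1** (1935), 514–517.

[9] Y. Yomdin, 'On functions representable as a supremum of a family of smooth functions', *SIAM J. Math. Anal.* **14** (1983), 239–246.

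[10] Y. Yomdin, 'Semialgebraic complexity of functions', *J. Complexity* **21** (2005), 111–148.

[11] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics **1834** (Springer, Berlin, 2004).
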